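\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\let\phi\varphi
\let\eps\varepsilon

\title{The cost of a pure phase\\ in a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the fractional tumor growth system of viscous Cahn--Hilliard type whose distributed control was studied by Colli, Gilardi and Sprekels. We ask how large the $L^p$ norm of a control must be in order to bring the order parameter, at some point, within distance $\delta$ of a pure phase. We treat the logarithmic potential in three dimensions, with powers $2\rho,2\sigma,2\tau\in(0,1]$ of the Dirichlet Laplacian, a strictly positive proliferation function $P$, and regular, separated initial data. Two explicit exponents $p_0<p_1$ govern the answer for $1<p\le\infty$. The infimum of the norms is zero if $p\le p_0$. As $\delta\to0$, it has a finite positive limit if $p_0<p<p_1$, it is asymptotic to an explicit multiple of $(\ln(1/\delta))^{1/p}$ if $p=p_1$, and it is of order $\ln(1/\delta)$ if $p>p_1$. For $p<p_1$, the pure phase is actually attained by a control in $L^p$. In particular, strict separation holds for all square integrable controls if and only if $2\rho+\tau\ge3/4$. In the case of equality, the minimal quadratic cost of the healthy phase is asymptotic to $16\pi^2\max\{\sigma,\tau\}P(-1)^{-2}\ln(1/\delta)$.

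\vskip3mm
\noindent{\bf Key words:} Fractional operators, Cahn--Hilliard systems, logarithmic potential, strict separation, minimal norm controls, sharp constants.

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 35K55, 35R11, 35B33, 35Q92, 49J20.
\end{abstract}

\section{Introduction}

In \cite{CGS}, Colli, Gilardi and Sprekels developed a control theory for the system
\begin{align}
&\dt\phi+A^{2\rho}\mu=P(\phi)(S-\mu),\label{eq1}\\
&\dt\phi+B^{2\sigma}\phi+f(\phi)=\mu,\label{eq2}\\
&\dt S+C^{2\tau}S=-P(\phi)(S-\mu)+u,\label{eq3}\\
&\phi(0)=\phi_0,\qquad S(0)=S_0,\label{eq4}
\end{align}
posed in $Q:=\Omega\times(0,T)$, where $\Omega\subset\R^3$ is a smooth bounded domain. The diffusions are spectral powers of nonnegative selfadjoint operators in $L^2(\Omega)$.

This system is a viscous and fractional variant of the tumor growth model of \cite{HZO}; see also \cite{CGSwp}. The order parameter $\phi$ equals $-1$ in healthy tissue and $+1$ in the tumor, $\mu$ is the chemical potential, $S$ describes a nutrient, and $P$ is a proliferation rate. The control $u$ represents a medication or a change in the nutrient supply. We take for $f$ the derivative of the logarithmic potential,
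\begin{equation}\label{f}
f(r)=\ln(1+r)-\ln(1-r)-2c_1r,\qquad r\in(-1,1),
\end{equation}
with a constant $c_1\ge0$.

The theory in \cite{CGS} rests on strict separation: for every $u\in L^2(Q)$, the order parameter keeps a positive distance from $\pm1$. Thus no therapy of finite quadratic cost makes the tissue completely healthy, even at one point. It is natural to ask what it costs to come close, and whether the answer depends on the diffusions through which the control has to pass. We therefore study
\begin{equation}\label{N}
N_p(\delta):=\inf\Bigl\{\|u\|_{L^p(Q)}:\ u\in L^\infty(Q),\ \min_{\overline Q}\phi\le-1+\delta\Bigr\},\qquad 0<\delta<1,
\end{equation}
where $\phi$ is the order parameter corresponding to $u$.

Separation has a long history. Miranville and Zelik \cite{MZ} proved it for the viscous Cahn--Hilliard equation, and for the nonviscous one in two dimensions by means of Trudinger's exponential embedding. Local, nonlocal and fractional energies are treated in \cite{GGG,GP,Poi}, and a doubly fractional equation with singular potential is studied in \cite{DF}. For optimal control of tumor models with singular potentials and classical diffusion we refer to \cite{CSS,ST,CRS}. In the fractional control theory, separation is either postulated or deduced from a uniform bound on $\mu$, see \cite{CGSch,CGS}. The closest result that we know is \cite[Thm.~2.6]{CGS}. It covers abstract operators and $L^2$ controls; for the Dirichlet Laplacian, its embedding hypotheses amount to $\rho>3/8$ and $\sigma,\tau\ge3/8$. These works give sufficient conditions. To our knowledge, neither the sharp integrability of the control nor the behavior of \eqref{N} has been determined, even for classical diffusion.

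In this paper, $A$, $B$ and $C$ are the Dirichlet Laplacian, and $\rho,\sigma,\tau$ are arbitrary in $(0,1/2]$. The function $P$ is Lipschitz continuous and strictly positive, and the initial data satisfy \eqref{data} below. We set
\begin{equation}\label{p01}
p_0:=\frac{3+4\min\{\sigma,\tau\}}{4(\rho+\sigma+\tau)},\qquad p_1:=\frac{3+4\tau}{4(\rho+\tau)} .
\end{equation}
For $1<p\le\infty$, Theorem~\ref{Cost} gives the following behavior as $\delta\searrow0$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$p\le p_0$ & $N_p(\delta)=0$\\
$p_0<p<p_1$ & $N_p(\delta)$ has a finite positive limit\\
$p=p_1$ & $N_p(\delta)\,(\ln(1/\delta))^{-1/p}$ converges to the constant in \eqref{sharp}\\
$p>p_1$ & $N_p(\delta)$ is comparable to $\ln(1/\delta)$
\end{tabular}
\end{center}
Moreover, every control in $L^2(Q)\cap L^{p_1}(Q)$ yields a unique and strictly separated state, whereas one localized control, which lies in $L^p(Q)$ for all $p<p_1$, produces the value $-1$ at a prescribed point. For classical diffusion, $p_1=5/4$. For the quadratic cost and $\rho=\sigma=\tau$, all four regimes occur, and the transitions take place at the values $3/20$ and $1/4$ of the common exponent.

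The main tool is a pointwise inequality, obtained from the tangent lines of the logarithm, that bounds $1\pm\phi$ from below by a linear average of $\mu^\mp$. It allows us to isolate the unbounded part of $\mu$, and it yields separation even when $\mu$ is unbounded. The critical case is related to the sharp inequalities of Moser \cite{Mos} and Adams \cite{Ad}. From that theory we borrow the use of truncated powers of the kernel as almost extremal functions, and the splitting of a potential into a near and a far part, which goes back to Hedberg \cite{Hed}. Our comparison arguments use the truncation test of \cite[Thm.~2.4]{CGS}.

Section~\ref{STATE} contains the assumptions and the analysis of the state system. In Section~\ref{PURE}, we construct the controls that lead to a pure phase. The minimal cost is determined in Section~\ref{COST}.

\section{The state system}\label{STATE}

Let $H:=L^2(\Omega)$, with inner product $(\cdot,\cdot)$, let $L:=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and put $V^r:=D(L^r)$. Throughout the paper, $f$ is given by \eqref{f}, and we assume that
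\begin{align}
&A=B=C=L\quad\text{and}\quad \rho,\sigma,\tau\in(0,1/2],\label{ops}\\
&P:\R\to\R\ \text{ is Lipschitz continuous, with }\ 0<P_*\le P\le P^*,\label{hpP}\\
&\phi_0\in V^{2\sigma},\quad L^{2\sigma}\phi_0\in L^\infty(\Omega),\quad \|\phi_0\|_\infty<1,\quad S_0\in V^\tau\cap L^\infty(\Omega).\label{data}
\end{align}
We write $\cA:=L^{2\rho}$, $\cB:=L^{2\sigma}$, $\cC:=L^{2\tau}$. Notice that $5/4\le p_1<3/(4\rho)$. The control space is $\cU:=L^2(Q)\cap L^{p_1}(Q)$. A \emph{solution} is a triplet with $|\phi|<1$ a.e.\ and
\begin{equation}\label{reg}
\begin{gathered}
\mu\in L^\infty(0,T;H)\cap L^2(0,T;V^{2\rho}),\qquad \phi\in H^1(0,T;H)\cap L^2(0,T;V^{2\sigma}),\\
S\in H^1(0,T;H)\cap L^2(0,T;V^{2\tau}),
\end{gathered}
\end{equation}
that satisfies \eqref{eq1}--\eqref{eq4} almost everywhere.

\begin{remark}
Compared with \cite{CGS}, we impose no positive lower bound on the exponents, but our operators and data are more special. The strict positivity of $P$ excludes proliferation laws that vanish in a pure phase; the present section uses only $P\ge0$. As in \cite{CGS}, the sign of $S$ is not constrained. Since $f$ is odd, all results on the phase $-1$ carry over to the phase $+1$, with $P(1)$ in place of $P(-1)$ and controls of the opposite sign.
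\end{remark}

The symbol $\|\cdot\|_m$ denotes the norm of $L^m(\Omega)$ or $L^m(Q)$, $m'$ is the conjugate exponent, $\|\cdot\|_{m\to n}$ is the operator norm from $L^m(\Omega)$ to $L^n(\Omega)$, and $[\,\cdot\,]_\sigma$ is the H\"older seminorm of exponent $\sigma$ on $\overline\Omega$. We set $Q_t:=\Omega\times(0,t)$, $X_m(t):=L^\infty(0,t;L^m(\Omega))$ and $X_m:=X_m(T)$. The letter $c$ denotes positive constants that depend on the structure, the data, $T$ and the Lebesgue exponents at hand, but not on the control or on $\delta$. All estimates hold with the same constants for solutions on a shorter time interval.

We first recall some facts on semigroups. Let $G(r,x)$ be the heat kernel of $\R^3$ and $G_\Omega(r,x,y)\ge0$ the kernel of $e^{-rL}$. By the maximum principle,
\begin{equation}\label{heat}
0\le G(r,x-y)-G_\Omega(r,x,y)\le c\,\operatorname{dist}(x,\partial\Omega)^{-3}.
\end{equation}
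For $\alpha\in(0,1/2]$, Bochner's subordination formula (see \cite{SSV}) reads
\begin{equation}\label{sub}
e^{-tL^{2\alpha}}=\int_0^\infty e^{-rL}\,\nu_t^\alpha(dr),
\end{equation}
where $\nu^\alpha_t$ is the probability measure with Laplace transform $\exp(-tz^{2\alpha})$. It is the image of $\nu_1^\alpha$ under $r\mapsto t^{1/(2\alpha)}r$, and its negative moments are finite. Hence our three semigroups commute, preserve positivity and contract every $L^m(\Omega)$. For $1<m<\infty$, $m\le n\le\infty$, $d:=3/m-3/n$ and $\beta\ge0$, we have
\begin{equation}\label{smooth}
\|L^\beta e^{-tL^{2\alpha}}\|_{m\to n}\le c\,t^{-(2\beta+d)/(4\alpha)},\qquad
[e^{-tL^{2\alpha}}v]_\sigma\le c\,t^{-(\sigma+3/m)/(4\alpha)}\|v\|_m .
\end{equation}
For $\alpha=1/2$, these are the standard smoothing estimates of the heat semigroup (see \cite{Dav,Lun}), and the general case follows from \eqref{sub}. Moreover,
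\begin{equation}\label{markov}
(\cB z,(z-k)^+)\ge0\quad\text{for every $z\in V^{2\sigma}$ and every constant $k\ge0$}.
\end{equation}
Indeed, with $w:=(z-k)^+$ we have $e^{-t\cB}z\le k+e^{-t\cB}w$, whence $(z-e^{-t\cB}z,w)\ge(w-e^{-t\cB}w,w)\ge0$.

We set $J:=(I+\cA)^{-1}=\int_0^\infty e^{-r}e^{-r\cA}\,dr$. By $E_\sigma$, $E_\tau$ and $\cT$ we denote the time convolutions with $e^{-t\cB}$, $e^{-t\cC}$ and $J\cB e^{-t\cB}$, respectively; for instance, $(E_\tau v)(t)=\int_0^te^{-s\cC}v(t-s)\,ds$.

\begin{lemma}\label{Linear}
We have $\theta:=\|J1\|_\infty<1$. Let $1<m<\infty$, $m\le n\le\infty$ and $d:=3/m-3/n$.

{\rm(a)} If $d<4\rho$, then $\|J\|_{m\to n}\le c$ and $\|J\cB e^{-t\cB}\|_{m\to n}\le c\,t^{\gamma-1}$ for some $\gamma>0$.

{\rm(b)} If $m\le j\le\infty$ and $d+4\tau(1/m-1/j)<4\rho+4\tau$, then $JE_\tau$ is bounded from $L^m(Q)$ to $L^j(0,T;L^n(\Omega))$.
\end{lemma}

\begin{proof}
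The bounds on $J1$ and $J$ follow from $\|e^{-r\cA}1\|_\infty\le\min\{1,cr^{-3/(8\rho)}\}$ and \eqref{smooth}. Applying \eqref{smooth} to either semigroup and taking a geometric mean, we obtain
\[
\|\cB e^{-r\cA}e^{-t\cB}\|_{m\to n}\le c\,r^{-k/(4\rho)}\,t^{-(4\sigma+d-k)/(4\sigma)}\quad\text{for }0\le k\le4\sigma+d .
\]
The choice $d<k<\min\{4\rho,4\sigma+d\}$ proves (a). In the same way, $\|Je^{-t\cC}\|_{m\to n}\le c\,t^{-(d-k)/(4\tau)}$ if $0\le k\le d$ and $k<4\rho$. In case (b), we can achieve $(d-k)/(4\tau)<1-1/m+1/j$ and apply Young's convolution inequality.
\end{proof}

Now let $(\mu,\phi,S)$ be a solution. We use the abbreviations
\[
g:=\mu-f(\phi),\qquad W:=JE_\tau|u|,\qquad Z:=J|S|,\qquad J_\phi:=(I+\cA+P(\phi))^{-1}.
\]
We have $J_\phi=(I-J_\phi P(\phi))J$, and Trotter's formula gives $|J_\phi v|\le J|v|$. Eliminating $\dt\phi$ from \eqref{eq1}, and using Duhamel's formula in \eqref{eq2} and \eqref{eq3}, we find that
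\begin{align}
&\mu=J_\phi\bigl(\cB\phi+f(\phi)+P(\phi)S\bigr)=J\bigl(\cB\phi+f(\phi)+P(\phi)(S-\mu)\bigr),\label{repmu}\\
&\phi=\phi_0+E_\sigma(g-\cB\phi_0),\qquad J\cB\phi=Je^{-t\cB}\cB\phi_0+\cT g,\label{repphi}\\
&Z-W\le J|S-E_\tau u|\le\|S_0\|_\infty+P^*E_\tau(J|\mu|+Z).\label{repS}
\end{align}
Iteration of the last inequality yields
\begin{equation}\label{Z}
\|Z\|_{X_n(t)}\le c\Bigl(1+\|W\|_{X_n}+\int_0^t\bigl\|J|\mu|\bigr\|_{X_n(s)}\,ds\Bigr)\quad\text{for }2\le n\le\infty .
\end{equation}
For $\delta\in(0,1)$, we always write
\[
\lambda:=\ln(1/\delta),\qquad (R_\delta v)(t):=\frac1\delta\int_0^te^{-s/\delta}e^{-s\cB}v(t-s)\,ds .
\]
The average $R_\delta$ preserves positivity and contracts every $X_m(t)$.

\begin{lemma}\label{Tangent}
There is some $\delta_0\in(0,1/e)$ such that every solution satisfies, for $\delta\le\delta_0$, at every time and a.e.\ in $\Omega$,
\begin{equation}\label{tangent}
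1\pm\phi\ \ge\ \delta\,\bigl(\lambda+1-2c_1-R_\delta\mu^\mp\bigr).
\end{equation}
Moreover, if $|\mu|\le M+w$ in $Q_t$ with a constant $M\ge0$, and $1\le n<m<\infty$, then
\begin{equation}\label{weak}
\bigl\|(|f(\phi)|-M)^+\bigr\|_{X_n(t)}\le c\,\bigl(1+\|w\|_{X_m(t)}\bigr),
\end{equation}
where $c$ does not depend on $M$.
\end{lemma}

\begin{proof}
Put $k:=1-\delta(\lambda+1-2c_1)$, and choose $\delta_0$ such that $k\ge\|\phi_0\|_\infty$ for $\delta\le\delta_0$. By the concavity of the logarithm, we have for $-1<r<0$ that
\[
f(r)\le\ln(1+r)+2c_1\le-\lambda-1+\frac{1+r}\delta+2c_1=\frac{k+r}\delta .
\]
The function $y:=\delta R_\delta\mu^-\ge0$ solves $\dt y+\cB y+y/\delta=\mu^-$ with $y(0)=0$. Let $z:=-\phi-y$. On the set $\{z>k\}$ we have $\phi<0$, and therefore
\[
\dt z+\cB z\le f(\phi)+y/\delta\le(k-z)/\delta<0 .
\]
Testing by $(z-k)^+$ and using \eqref{markov} and $z(0)\le k$, we obtain $z\le k$. This is \eqref{tangent} with the upper signs; the other case is symmetric.

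By \eqref{tangent}, $R_\delta w\ge\lambda-2c_1-M$ wherever $1-|\phi|\le\delta\le\delta_0$. Also, $|f(\phi)|\le-\ln(1-|\phi|)+\ln2+2c_1$. Given $s>0$, we take $\lambda=M+2c_1+\ln(1/\delta_0)+s$. Chebyshev's inequality shows that, at each time in $(0,t)$, the set $\{|f(\phi)|>M+c+s\}$ has measure at most $s^{-m}\|w\|_{X_m(t)}^m$. Since $\Omega$ is bounded and $n<m$, \eqref{weak} follows.
\end{proof}

From now on, $q$ is a fixed finite exponent with $3/q<\min\{\rho,\sigma,\tau\}$. By \eqref{smooth}, the operators $E_\sigma$, $E_\tau$ and $R_\delta$ map $X_q$ into $C^0(\overline Q)$. The next result identifies the unbounded part of $\mu$. It is essential that the remainder is controlled by a norm of $u$ \emph{below} the critical exponent.

\begin{theorem}\label{Structure}
There are constants $p_2\in(1,p_1)$ and $K_1>0$ such that every solution corresponding to some $u\in\cU$ satisfies $\phi\in C^0(\overline Q)$ and
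\begin{equation}\label{structure}
\|\mu\|_{X_q}+\|f(\phi)\|_{X_q}+\sup_t\,[\phi(t)]_\sigma+\bigl\|\mu-J\bigl(P(\phi)E_\tau u\bigr)\bigr\|_\infty\le K_1\bigl(1+\|u\|_{p_2}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{Linear}(b), $W\in X_n$ for every finite $n$, and $\|W\|_{X_{2q}}\le c\|u\|_{p_2}$ if $p_2<p_1$ is close enough to $p_1$. Put $U:=1+\|u\|_{p_2}$. From \eqref{repmu} we have
\begin{equation}\label{split}
|\mu|\le J|f(\phi)|+w,\quad\text{where}\quad w:=\bigl|(I-J_\phi P(\phi))J\cB\phi\bigr|+P^*Z .
\end{equation}

\step{Integrability}
Suppose that $\mu\in X_m$ for some finite $m\ge2$. By \eqref{weak} with $M=0$, the functions $f(\phi)$ and $g$ belong to $X_n$ for all $n<m$. Then \eqref{split}, \eqref{repphi}, \eqref{Z} and Lemma~\ref{Linear}(a) give $\mu\in X_n$ for every finite $n$ with $3/m-3/n<4\rho$. Starting from $m=2$, we conclude in finitely many steps that $\mu$ and $f(\phi)$ belong to $X_n$ for all finite $n$.

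\step{A priori estimate}
The quantities
\[
y(t):=\|\mu\|_{X_{2q}(t)}+\|f(\phi)\|_{X_q(t)},\qquad M(t):=\bigl\|J|f(\phi)|\bigr\|_{L^\infty(Q_t)}
\]
are therefore finite. Fix $\gamma\in(0,3/4]$ with $\|J\cB e^{-t\cB}\|_{q\to\infty}\le ct^{\gamma-1}$ on $(0,T)$, and write $(\cI y)(t):=\int_0^t(t-s)^{\gamma-1}y(s)\,ds$. By \eqref{repphi} and \eqref{Z}, we have $\|w\|_{X_{2q}(t)}\le c\,(U+\cI y(t))$. Hence \eqref{split} and \eqref{weak} imply that
\[
\bigl\|(|f(\phi)|-M(t))^+\bigr\|_{X_q(t)}\le c\,(U+\cI y(t)).
\]
We apply $J$ to the inequality $|f(\phi)|\le M(t)+(|f(\phi)|-M(t))^+$ and obtain
\[
M(t)\le\theta M(t)+c\,(U+\cI y(t)).
\]
Since $\theta<1$, first $M(t)$ and then $y(t)$ are bounded by $c\,(U+\cI y(t))$. The singular Gronwall lemma \cite[Lem.~7.1.1]{Hen} yields $y(T)\le cU$.

\step{Conclusion}
The continuity of $\phi$ and its H\"older bound follow from \eqref{repphi} and \eqref{smooth}; for the initial datum, use $\phi_0=\int_0^\infty e^{-t}e^{-t\cB}(\phi_0+\cB\phi_0)\,dt$. Finally,
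\[
\mu-J\bigl(P(\phi)E_\tau u\bigr)=J\cB\phi+J\bigl(f(\phi)-P(\phi)\mu\bigr)+J\bigl(P(\phi)(S-E_\tau u)\bigr).
\]
Each term on the right is bounded by $cU$ in $L^\infty(Q)$, by \eqref{repphi}--\eqref{Z} and Lemma~\ref{Linear}(a).
\end{proof}

At the exponent $p_1$, the function $W$ need not be bounded, and we estimate its averages instead. For $\alpha\in\{\sigma,\tau\}$, the kernel of $Je^{-sL^{2\alpha}}$ is
\begin{equation}\label{kernel}
\int_0^\infty e^{-r}\iint G_\Omega(r_1+r_2,x,y)\,\nu^\rho_r(dr_1)\,\nu_s^\alpha(dr_2)\,dr .
\end{equation}
Replacing $e^{-r}$ by $1$ and $G_\Omega$ by $G$, we obtain the larger kernel $\Gamma_s^\alpha(x-y)$, where
\[
\Gamma^\alpha_s(x)=(2\pi)^{-3}\int_{\R^3}e^{ix\cdot\xi}\,|\xi|^{-4\rho}e^{-s|\xi|^{4\alpha}}\,d\xi .
\]
Comparing Laplace transforms, we see that $\int_0^\infty\nu_r^\rho(dr_1)\,dr=c\,r_1^{2\rho-1}dr_1$. Since $G(r,x)\le c(r+|x|^2)^{-3/2}$, the kernel of $J$ is at most $c|x-y|^{4\rho-3}$, and
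\begin{equation}\label{Gamma}
0<\Gamma^\alpha_s(x)=s^{(4\rho-3)/(4\alpha)}\,\Gamma_1^\alpha\bigl(s^{-1/(4\alpha)}x\bigr)\le c\,\bigl(|x|+s^{1/(4\alpha)}\bigr)^{4\rho-3}.
\end{equation}
As $(3-4\rho)p_1'=3+4\tau$, the integral of $(\Gamma_s^\alpha)^{p_1'}$ over $\R^3$ is a finite multiple of $s^{-\tau/\alpha}$. We set
\begin{equation}\label{a}
\Gamma_s:=\Gamma_s^\tau,\qquad a:=\int_{\R^3}\Gamma_1^{\,p_1'}=s\int_{\R^3}\Gamma_s^{\,p_1'},\qquad \vartheta:=\frac{\tau}{\max\{\sigma,\tau\}},
\end{equation}
and decrease $\delta_0$ so that $\delta_0^\vartheta<T$.

\begin{lemma}\label{Critical}
Let $p=p_1$ and $\delta\le\delta_0$. Then $W=W'+W''$ with nonnegative functions satisfying
\[
\|R_\delta W'\|_\infty\le c\,\|u\|_p\qquad\text{and}\qquad\|W''\|_\infty\le\bigl((a\vartheta\lambda)^{1/p'}+c\bigr)\|u\|_p .
\]
\end{lemma}

\begin{proof}
Let $h:=\delta^\vartheta$, and let $W'$ and $W''$ be the contributions of $s<h$ and $s>h$ to $W(t)=\int_0^tJe^{-s\cC}|u(t-s)|\,ds$. Since $\|Je^{-s\cC}\|_{p\to\infty}\le(a/s)^{1/p'}$, H\"older's inequality gives $W''\le(a\ln(T/h))^{1/p'}\|u\|_p$, which implies the second bound.

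If $\sigma\le\tau$, then $h=\delta$, and Young's inequality yields $\|W'\|_{L^p(0,T;L^\infty(\Omega))}\le c\,\delta^{1/p}\|u\|_p$. The first bound follows, because the norm of $\delta^{-1}e^{-s/\delta}$ in $L^{p'}(0,\infty)$ is $c\,\delta^{-1/p}$. If $\sigma>\tau$, we use $\|e^{-r\cB}J\|_{p\to\infty}\le c\,r^{-\vartheta/p'}$ and obtain
\[
R_\delta W'\le c\,h^{1/p'}\|u\|_p\int_0^\infty\delta^{-1}e^{-r/\delta}\,r^{-\vartheta/p'}\,dr=c\,\|u\|_p .\qedhere
\]
\end{proof}

\begin{theorem}\label{Wellposed}
Assume \eqref{f} and \eqref{ops}--\eqref{data}. For every $u\in\cU$, problem \eqref{eq1}--\eqref{eq4} has a unique solution. With a constant $K_2$ independent of $u$, it satisfies
\begin{equation}\label{separation}
1-|\phi|\ge\exp\bigl(-K_2(1+\|u\|_{p_1}^{p_1})\bigr)\quad\text{in }\overline Q .
\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{separation} for an arbitrary solution.

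\step{Separation}
Both sides of \eqref{tangent} are continuous, so that it holds everywhere. At a point where $1-|\phi|\le\delta\le\delta_0$, we infer from \eqref{structure} that
\begin{equation}\label{basic}
\lambda\le2c_1+R_\delta|\mu|\le c\,(1+\|u\|_{p_2})+P^*R_\delta W .
\end{equation}
Lemma~\ref{Critical} gives $\lambda\le c+c\lambda^{1/p_1'}\|u\|_{p_1}$. Hence $\lambda\le c\,(1+\|u\|_{p_1}^{p_1})$, and \eqref{separation} follows.

\step{The truncated problem}
For $0<\eps<1-\|\phi_0\|_\infty$, let $f_\eps$ be the continuous function that equals $f$ on $[-1+\eps,1-\eps]$ and is constant on either side of this interval. In this step, the constants may depend on $\eps$ and $u$. Given $\mu\in X_q$, we solve \eqref{eq2}, with $f_\eps$ in place of $f$, for $\phi$, and then the linear equation \eqref{eq3} for $S$. Both functions have the regularity \eqref{reg}. We set
\[
\Phi(\mu):=J_\phi\bigl(\cB\phi+f_\eps(\phi)+P(\phi)S\bigr).
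\]
The fixed points of $\Phi$ are exactly the solutions to the truncated problem with $\mu\in X_q$. By \eqref{repphi} and \eqref{Z}, we have $\|\Phi(\mu)\|_{X_q(t)}\le c+c\,\cI y(t)$ with $y(t):=\|\mu\|_{X_q(t)}$. Thus the Picard iterates are bounded in $X_q$.

Let $\mu_1,\mu_2$ lie in a bounded subset of $X_q$, denote differences by a tilde, and put $\tilde y(t):=\|\tilde\mu\|_{X_q(t)}$. From \eqref{repphi}, \eqref{smooth} and Gronwall's lemma, we get $\|\tilde\phi(t)\|_\infty+\|J\cB\tilde\phi(t)\|_\infty\le c\,\cI\tilde y(t)$. Next,
\[
J|\tilde S|\le c\,E_\tau\bigl(J|\tilde S|+J|\tilde\mu|+\|\tilde\phi(\cdot)\|_\infty\,(J|S_2|+J|\mu_2|)\bigr),
\]
whence $\|J|\tilde S|\|_{X_q(t)}\le c\,\cI\tilde y(t)$. Finally,
\[
\Phi(\mu_1)-\Phi(\mu_2)=J_{\phi_1}\bigl(\cB\tilde\phi+\tilde f_\eps+P(\phi_1)\tilde S+\tilde P\,(S_2-\Phi(\mu_2))\bigr),
\]
so that $\|\Phi(\mu_1)-\Phi(\mu_2)\|_{X_q(t)}\le c\,\cI\tilde y(t)$. As the Volterra operator $\cI$ has spectral radius zero, the iterates converge and the fixed point is unique.

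\step{Conclusion}
Let $\eps$ also be smaller than the right-hand side of \eqref{separation}. The truncated solution has a continuous order parameter and solves the original problem as long as $|\phi|\le1-\eps$. By \eqref{separation}, it never reaches this level. Conversely, every solution to the original problem has $\mu\in X_q$ and satisfies \eqref{separation}, so that it coincides with the truncated one.
\end{proof}

\section{Controls leading to a pure phase}\label{PURE}

We fix an arbitrary open ball $\omega$ with $\overline\omega\subset\Omega$ and take its center as the origin. We begin with a comparison lemma.

\begin{lemma}\label{Barrier}
Let $\chi:\overline Q\to[0,1]$ satisfy $\chi(0)=0$ and $\dt\chi,\,\cB\chi\in L^\infty(Q)$, and put $c_\chi:=2\|\dt\chi+\cB\chi\|_\infty+\ln2+2c_1$. If $\delta\ge0$ and a solution satisfies
\[
\mu\le\ln\bigl(\delta+2(1-\chi)\bigr)-c_\chi\quad\text{a.e.\ in }\{\chi>0\},
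\]
then $1+\phi\le\delta+2(1-\chi)$ a.e.\ in $Q$.
\end{lemma}

\begin{proof}
Put $z:=\phi+2\chi$. On the set $\{z>1+\delta\}$, we have $\chi>0$ and $1+\phi>\delta+2(1-\chi)$. Since $f(\phi)\ge\ln(1+\phi)-\ln2-2c_1$, it follows that $\dt z+\cB z\le0$ there. It remains to test by $(z-1-\delta)^+$ and to use \eqref{markov}.
\end{proof}

For $\eps\in[0,1]$, we define
\[
v_\eps(x,t):=\mathbf 1_\omega(x)\,\Gamma_{T-t+\eps}(x)^{p_1'-1},\qquad D_\eps(x,t):=\eps+(T-t)+|x|^{4\tau}.
\]
By \eqref{Gamma}, $v_\eps\le cD_\eps^{-(\rho+\tau)/\tau}$. The set $\{D_0<r\}$ has measure at most $c\,r^{1+3/(4\tau)}$. Together with \eqref{a}, this shows that
\begin{equation}\label{norms}
\sup_{0\le\eps\le1}\|v_\eps\|_p<\infty\quad\text{for }p<p_1,\qquad \|v_\eps\|_{p_1}^{p_1}\le a\ln(1+T/\eps)\quad\text{for }\eps>0 .
\end{equation}

\begin{lemma}\label{Concentration}
For every $\eta\in(0,1)$, there is a constant $c_\eta$ such that
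\[
JE_\tau v_\eps\ge(1-\eta)\,a\ln(1/D_\eps)-c_\eta\quad\text{in $Q$, for all }\eps\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $\Gamma_s^\Omega(x,y)$ be the kernel \eqref{kernel} with $\alpha=\tau$. We put $\ell:=s^{1/(4\tau)}$, $z:=x/\ell$ and $\beta:=(T-t+\eps)/s$. By scaling,
\begin{equation}\label{scaled}
s\int_\Omega\Gamma_s^\Omega(x,y)\,v_\eps(y,t-s)\,dy=\int_{\omega/\ell}\ell^{3-4\rho}\,\Gamma_s^\Omega(\ell z,\ell y)\,\Gamma_{1+\beta}(y)^{p_1'-1}\,dy .
\end{equation}
Let $(\ell,z,\beta)\to0$. By \eqref{heat}, $\ell^3G_\Omega(\ell^2r,\ell z,\ell y)\to G(r,y)$ for all $r>0$ and $y\in\R^3$. Fatou's lemma, applied to the rescaled formula \eqref{kernel}, gives
\[
\liminf\ \ell^{3-4\rho}\,\Gamma_s^\Omega(\ell z,\ell y)\ge\Gamma_1(y).
\]
By Fatou's lemma again, the lower limit of \eqref{scaled} is at least $a$. Hence there is some $k\ge\max\{1,2/T\}$ such that \eqref{scaled} exceeds $(1-\eta)a$ whenever $kD_\eps(x,t)\le s\le1/k$. If this interval is nonempty, then it is contained in $(0,t]$. Dividing by $s$ and integrating, we obtain
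\[
JE_\tau v_\eps\ge(1-\eta)\,a\ln\frac1{k^2D_\eps}.
\]
If the interval is empty, this inequality is trivial.
\end{proof}

Let $K_3:=\sup_\eps\|v_\eps\|_{p_2}$, which is finite because $p_2<p_1$. By Lemma~\ref{Concentration}, we can fix $\eps_0\in(0,1)$ so small that $\cN:=\{(x,t)\in\overline Q:D_0<\eps_0\}$ has its closure in $\omega\times(0,T]$ and
\[
P_*\,JE_\tau v_{\eps_0}\ge K_1K_3+1\quad\text{in }\cN .
\]
We also fix a smooth function $\zeta:\overline Q\to[0,1]$, supported in $\cN$ and equal to $1$ on a cylinder $\cN':=\omega'\times(T',T]$, where $\omega'$ is a ball centered at the origin. We consider the controls
\begin{equation}\label{controls}
u=-b_0v_{\eps_0}-b\,v_\eps,\qquad b_0,b\ge0,\quad\eps\in[0,1].
\end{equation}
They are bounded if $\eps>0$. If $\eps=0$, they are bounded in $Q_t$ for every $t<T$. The state is then uniquely defined on $[0,T)$, and we apply the preceding results on each $Q_t$. In all cases, \eqref{structure} gives
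\begin{equation}\label{muupper}
\mu\le K_1(1+bK_3)-b_0-b\,J\bigl(P(\phi)E_\tau v_\eps\bigr)\quad\text{a.e.\ in }\cN .
\end{equation}
Thus Lemma~\ref{Barrier} with $\chi=\zeta$ shows, for every $\delta\in(0,1)$, that
\begin{equation}\label{plateau}
1+\phi\le\delta\ \text{ in }\cN'\quad\text{whenever}\quad b_0\ge K_1(1+bK_3)+c_\zeta+\ln(1/\delta).
\end{equation}

\begin{theorem}\label{Touch}
Assume \eqref{f} and \eqref{ops}--\eqref{data}. Let $\kappa>1/\vartheta$ and $b>\kappa/(aP(-1))$. Then there is some $b_0$ such that, for every $\eps\in[0,1]$, the order parameter corresponding to \eqref{controls} is continuous on $\overline Q$ and satisfies
\[
1+\phi(0,T)\le\eps^\kappa .
\]
In particular, for $\eps=0$ we obtain a nonpositive control that vanishes outside $\omega\times(0,T)$, belongs to $L^p(Q)$ for every $p<p_1$, and produces $\phi(0,T)=-1$. If $p_1>2$, the corresponding state is the unique solution on the whole of $(0,T)$.
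\end{theorem}

\begin{proof}
For $\eps=0$, the estimate \eqref{structure} holds on $Q_t$ uniformly in $t<T$. Hence $\mu,g\in X_q$, and $\phi$ extends continuously to $\overline Q$. If $p_1>2$, then $u\in L^2(Q)$, and \eqref{reg} follows from maximal regularity in $H$ for \eqref{eq2} and \eqref{eq3} and a comparison in \eqref{eq1}. Uniqueness holds since it holds on each $Q_t$.

\step{Estimate of the chemical potential}
Let $P_\eta$ be the minimum of $P$ on $[-1,-1+\eta]$, and fix $\eta\in(0,1)$ with $(1-\eta)abP_\eta\ge\kappa$. From now on, the constants may depend on $\eta$, $b$ and $\kappa$, but not on $\eps$ or $b_0$. By \eqref{plateau}, we have $P(\phi)\ge P_\eta$ in $\cN'$ if $b_0$ is large. The kernel of $J$ is bounded away from the diagonal, and $\|E_\tau v_\eps(t)\|_1\le\|v_\eps\|_1\le c$. Therefore,
\[
J\bigl(P(\phi)E_\tau v_\eps\bigr)\ge P_\eta\,JE_\tau v_\eps-c\quad\text{in }\tfrac12\omega'\times(T',T).
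\]
Outside this cylinder, the left-hand side is nonnegative and $|\ln D_\eps|\le c$. Since $D_\eps$ is bounded above, Lemma~\ref{Concentration} and \eqref{muupper} yield
\begin{equation}\label{mulog}
\mu\le\kappa\ln D_\eps+c-b_0\quad\text{a.e.\ in }\cN .
\end{equation}

\step{The barrier}
We take $\chi:=\zeta\,\bigl(1-|x|^{4\tau\kappa}-(T-t)^\kappa\bigr)$. As $\kappa>1$, we have $0\le\chi\le1$ and $\dt\chi\in L^\infty(Q)$. Next, $4\tau\kappa>4\sigma$. If $\sigma=1/2$, it follows at once that $\cB\chi$ is bounded. If $\sigma<1/2$, then $\chi(t)$ is compactly supported and bounded in $C^\beta(\overline\Omega)$ for some noninteger $\beta\in(4\sigma,2)$. Mollifying at the scale $\sqrt r$, we find that $\|\chi-e^{-rL}\chi\|_\infty\le c\min\{1,r^{\beta/2}\}$. Hence
\[
\cB\chi=c\int_0^\infty(\chi-e^{-rL}\chi)\,r^{-1-2\sigma}\,dr
\]
is bounded in this case, too. Finally, $\eps^\kappa+2(1-\chi)\ge3^{1-\kappa}D_\eps^\kappa$ in $\cN$. By \eqref{mulog}, Lemma~\ref{Barrier} applies with $\delta=\eps^\kappa$ once $b_0$ is large enough, independently of $\eps$. The assertion follows from $\chi(0,T)=1$.
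\end{proof}

\begin{remark}
The separation \eqref{separation} cannot be obtained from a uniform bound on $\mu$. Indeed, let $p_1\ge2$. By \eqref{norms} and Lemma~\ref{Concentration}, there are $\eps_i>0$ with $\|JE_\tau v_{\eps_i}\|_\infty\ge4^i\|v_{\eps_i}\|_{p_1}$ for $i\ge1$. The control $u=-\sum_{i\ge1}2^{-i}v_{\eps_i}/\|v_{\eps_i}\|_{p_1}$ belongs to $\cU$, and its chemical potential is unbounded by \eqref{structure}.
\end{remark}

\section{The minimal cost}\label{COST}

By Theorem~\ref{Wellposed} and \eqref{plateau}, the quantity $N_p(\delta)$ in \eqref{N} is well defined and finite. It is nonincreasing in $\delta$. We can now state the main result.

\begin{theorem}\label{Cost}
Assume \eqref{f} and \eqref{ops}--\eqref{data}, let $p_0$ and $p_1$ be given by \eqref{p01}, and let $1<p\le\infty$.
\begin{itemize}
\item[\rm(i)] If $p\le p_0$, then $N_p(\delta)=0$ for every $\delta\in(0,1)$.
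\item[\rm(ii)] If $p_0<p<p_1$, then $0<\lim_{\delta\searrow0}N_p(\delta)<\infty$.
\item[\rm(iii)] If $p=p_1$, then, with the constant $a$ from \eqref{a},
\begin{equation}\label{sharp}
\lim_{\delta\searrow0}\frac{N_p(\delta)}{(\ln(1/\delta))^{1/p}}=\frac1{P(-1)}\Bigl(\frac{\max\{\sigma,\tau\}}{a\,\tau}\Bigr)^{1/p'}.
\end{equation}
\item[\rm(iv)] If $p>p_1$, then $c^{-1}\ln(1/\delta)\le N_p(\delta)\le c\ln(1/\delta)$ for all sufficiently small $\delta$.
\end{itemize}
The four assertions remain true if the controls in \eqref{N} are required to be nonpositive and to vanish outside $\omega\times(0,T)$, for an arbitrary ball $\omega$ with $\overline\omega\subset\Omega$.
\end{theorem}

\begin{proof}
We prove the lower bounds for all bounded controls, and the upper bounds with controls of the restricted kind. This also covers the last statement.

\step{The case $p>p_1$}
The upper bound is \eqref{plateau} with $b=0$. The lower bound follows from \eqref{basic}, since $\|W\|_\infty\le c\|u\|_p$ by Lemma~\ref{Linear}(b).

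\step{Upper bounds for $p\le p_1$}
We apply Theorem~\ref{Touch} with $\eps=\delta^{1/\kappa}$. By \eqref{norms}, $N_p(\delta)$ stays bounded if $p<p_1$. If $p=p_1$, then
\[
\limsup_{\delta\searrow0}\lambda^{-1/p}N_p(\delta)\le b\,(a/\kappa)^{1/p}.
\]
Letting $b\searrow\kappa/(aP(-1))$ and $\kappa\searrow1/\vartheta$, we obtain the bound $P(-1)^{-1}(a\vartheta)^{-1/p'}$, which is the constant in \eqref{sharp}.

\step{Lower bound for $p=p_1$}
Let $u$ be a bounded control for which $\psi:=1+\phi$ satisfies $\psi(x_1,t_1)\le\delta\le\delta_0$ at some point. In view of the upper bound, we may assume that $U:=1+\|u\|_p\le c\lambda^{1/p}$. We have to replace $P^*$ by $P(-1)$ in \eqref{basic}.

By \eqref{structure}, $|\phi(x,t)-\phi(y,t)|\le\min\{2,cU|x-y|^\sigma\}$. Hence
\[
P(\phi(y,t))\le P(-1)+c\,\psi(x,t)+c\,U^{1/8}|x-y|^{\sigma/8},
\]
and consequently
\[
J\bigl(P(\phi)E_\tau|u|\bigr)\le\bigl(P(-1)+c\psi\bigr)W+c\,U^{1/8}\int_\Omega|x-y|^{4\rho+\sigma/8-3}\,(E_\tau|u|)(y,t)\,dy .
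\]
Choose $n\ge p$ with $4\rho<3/n<4\rho+\sigma/8$. By the first of these inequalities and \eqref{smooth}, $E_\tau$ maps $L^p(Q)$ boundedly into $X_n$. By the second one, the kernel in the last integral is bounded in $L^{n'}(\Omega)$. The integral is thus at most $cU$. Using \eqref{structure}, Lemma~\ref{Critical} and $0\le\psi\le2$, we arrive at
\begin{equation}\label{almost}
R_\delta\mu^-\le P(-1)(a\vartheta\lambda)^{1/p'}\|u\|_p+c\,U^{9/8}+c\,U\lambda^{1/p'}R_\delta\psi .
\end{equation}
To estimate the last term, we add $\phi/\delta$ to both sides of $\dt\phi+\cB\phi=g$ and get
\[
\phi=e^{-t/\delta}e^{-t\cB}\phi_0+\delta R_\delta g+R_\delta\phi .
\]
Since $R_\delta1\le1-e^{-t/\delta}$ and $|\phi_0|\le1$, this implies $R_\delta\psi\le\psi+\delta|R_\delta g|$. By \eqref{smooth} and $3/q<\sigma$, we have $|R_\delta g|\le c\,\delta^{-1/4}\|g\|_{X_q}$. Thus $R_\delta\psi(x_1,t_1)\le c\,\delta^{3/4}U$. Now \eqref{tangent} and \eqref{almost}, evaluated at $(x_1,t_1)$, give
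\[
\lambda\le P(-1)(a\vartheta\lambda)^{1/p'}\|u\|_p+c\,U^{9/8}+c\,\delta^{3/4}\lambda^{1/p'}U^2 .
\]
As $p\ge5/4$, the last two terms are $O(\lambda^{9/10})$. This completes the proof of (iii).

\step{Comparison with the uncontrolled state}
It remains to prove (i) and the positivity in (ii). Let $p>1$ satisfy $p_0\le p<p_1$. We set $j:=\infty$ if $\sigma\ge\tau$ and $j:=p$ otherwise, and define $n_0$ by $3/n_0=4\sigma(1-1/j)$. In both cases, $p\ge p_0$ is equivalent to
\begin{equation}\label{balance}
\frac3p-\frac3{n_0}+4\tau\Bigl(\frac1p-\frac1j\Bigr)\le4\rho+4\tau,
\end{equation}
with equality exactly for $p=p_0$.

Let $(\mu^0,\phi^0,S^0)$ be the state for $u=0$. By Theorems~\ref{Structure} and \ref{Wellposed}, $\mu^0$ is bounded and $|\phi^0|\le1-2\delta_1$ for some $\delta_1>0$. By \eqref{eq3}, $S^0$ is bounded as well. Fix $\delta\le\delta_1$; from now on, the constants may depend on $\delta$. For a bounded control $u$, let $t_*\in(0,T]$ be the largest time such that $|\phi|\le1-\delta$ in $Q_{t_*}$, and put $Y_n:=L^j(0,t_*;L^n(\Omega))$. By \eqref{smooth},
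\begin{equation}\label{Esigma}
E_\sigma:Y_n\to L^\infty(Q_{t_*})\quad\text{is bounded for }n>n_0 .
\end{equation}
We denote by a tilde the differences between the controlled and the uncontrolled quantities, and set $\tilde r:=(P(\phi)-P(\phi^0))(S^0-\mu^0)$. In $Q_{t_*}$, we have
\begin{equation}\label{diff}
\begin{gathered}
\tilde\phi=E_\sigma\tilde g,\qquad\tilde g=\tilde\mu-\tilde f,\qquad|\tilde f|+|\tilde r|\le c\,|\tilde\phi|,\\
\tilde\mu=(I-J_\phi P(\phi))\cT\tilde g+J_\phi\bigl(\tilde f+\tilde r+P(\phi)\tilde S\bigr),\\
J|\tilde S|-W\le J|\tilde S-E_\tau u|\le c\,E_\tau\bigl(J|\tilde S|+J|\tilde\mu|+J|\tilde\phi|\bigr).
\end{gathered}
\end{equation}
Let $1<n<\infty$. If the norm of $Y_n$ is weighted by $e^{-kt}$, then the norms of the convolutions $E_\sigma$, $E_\tau$ and $\cT$ tend to zero as $k\to\infty$. All terms containing them can therefore be absorbed, and
\begin{equation}\label{stab}
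\|\tilde g\|_{Y_n}+\|\tilde\mu\|_{Y_n}+\bigl\|J|\tilde S|\bigr\|_{Y_n}\le c\,\|W\|_{Y_n}.
\end{equation}

\step{Lower bound for $p_0<p<p_1$}
Take $\delta=\delta_1$. As \eqref{balance} is strict, Lemma~\ref{Linear}(b) gives $\|W\|_{Y_n}\le c\|u\|_p$ for some finite $n>\max\{n_0,p\}$. By \eqref{stab} and \eqref{Esigma}, $|\tilde\phi|\le K_4\|u\|_p$ in $Q_{t_*}$, with $K_4$ independent of $u$. If $K_4\|u\|_p<\delta_1$, it follows that $t_*=T$ and $|\phi|<1-\delta_1$ in $\overline Q$. Hence $N_p(\delta_1)\ge\delta_1/K_4$, and (ii) follows by monotonicity.

\step{The case $p\le p_0$}
By H\"older's inequality, it suffices to treat $p=p_0>1$. Equality in \eqref{balance} implies $n_0>p$. Choose $p<n<n_0<n_1<\infty$ with $3/n-3/n_1<4\min\{\rho,\sigma,\tau\}$. Then $\|W\|_{Y_n}\le c\|u\|_p$, and each of $J$, $\cT$, $E_\sigma$, $E_\tau$ maps $Y_n$ boundedly into $Y_{n_1}$. By \eqref{diff} and \eqref{stab}, the function
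\[
\tilde g-J\bigl(P(\phi)E_\tau u\bigr)=\cT\tilde g-\tilde f+J\bigl(\tilde f+\tilde r-P(\phi)\tilde\mu\bigr)+J\bigl(P(\phi)(\tilde S-E_\tau u)\bigr)
\]
has norm at most $c\|u\|_p$ in $Y_{n_1}$. For $u=-v$ with $v\ge0$, we deduce from \eqref{Esigma} that
\begin{equation}\label{onesided}
\phi\le\phi^0+c\,\|v\|_p-P_*\,E_\sigma JE_\tau v\quad\text{in }\overline{Q_{t_*}} .
\end{equation}
We write $(E_\sigma JE_\tau v)(0,T)=\int_0^T\!\int_\Omega\Theta(y,s)\,v(y,T-s)\,dy\,ds$, where $\Theta(y,s)\ge0$ is the kernel of $\int_0^se^{-r\cB}Je^{-(s-r)\cC}dr$ at $(0,y)$. We claim that $\Theta\notin L^{p'}(\omega\times(0,T))$.

Let $\alpha_-:=\min\{\sigma,\tau\}$ and $\alpha_+:=\max\{\sigma,\tau\}$, and put $\ell:=s^{1/(4\alpha_-)}$ for small $s$. The times $r\in(0,s)$ with $r\le\ell^{4\sigma}$ and $s-r\le\ell^{4\tau}$ form an interval of length $\ell^{4\alpha_+}$. Take such an $r$ and $r'\in(\ell^{4\rho},2\ell^{4\rho})$. By scaling, there is a fixed $k$ such that $\nu^\sigma_r*\nu^\rho_{r'}*\nu^\tau_{s-r}$ gives mass at least $1/2$ to $(\ell^2/k,k\ell^2)$. On this interval, \eqref{heat} yields $G_\Omega(\cdot,0,y)\ge c^{-1}\ell^{-3}$ for $|y|\le\ell$ and small $\ell$. Integrating in $r$ and $r'$, we obtain
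\[
\Theta(y,s)\ge c^{-1}\ell^{4\rho+4\alpha_+-3}\quad\text{for }|y|\le\ell .
\]
Since $(3-4\rho-4\alpha_+)p_0'=3+4\alpha_-$, it follows that $\int_\omega\Theta(y,s)^{p'}dy\ge1/(cs)$ for small $s$. This proves the claim.

By duality and truncation, there are bounded functions $v^i\ge0$, vanishing outside $\omega\times(0,T)$, such that $\|v^i\|_p\to0$ and $(E_\sigma JE_\tau v^i)(0,T)\to\infty$. Take $u=-v^i$ with $i$ large. Then $t_*<T$, because otherwise \eqref{onesided} would give $\phi(0,T)<-1$. Thus $\max|\phi(t_*)|=1-\delta$. On the other hand, \eqref{onesided} shows that $\phi(t_*)\le1-2\delta_1+c\|v^i\|_p<1-\delta$. Hence $\min\phi(t_*)=-1+\delta$, and $N_p(\delta)=0$. By monotonicity, the same holds for $\delta>\delta_1$.
\end{proof}

The limit \eqref{sharp} does not depend on $\Omega$, $T$, $c_1$ or the initial data, and it involves $P$ only through $P(-1)$. We conclude with the quadratic control cost used in \cite{CGS}.

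\begin{corollary}
Assume \eqref{f} and \eqref{ops}--\eqref{data}. Problem \eqref{eq1}--\eqref{eq4} has a solution with $\|\phi\|_\infty<1$ for every $u\in L^2(Q)$ if and only if $2\rho+\tau\ge3/4$. If $2\rho+\tau=3/4$, then
\[
\lim_{\delta\searrow0}\frac{N_2(\delta)^2}{\ln(1/\delta)}=\frac{16\pi^2\max\{\sigma,\tau\}}{P(-1)^2}.
\]
Finally, $N_2$ vanishes identically if and only if $2\rho+\sigma+\tau+\max\{\sigma,\tau\}\le3/4$.
\end{corollary}

\begin{proof}
The two inequalities are equivalent to $p_1\le2$ and $p_0\ge2$, respectively. Hence the two equivalences follow from Theorems~\ref{Wellposed}, \ref{Touch} and \ref{Cost}. If $p_1=2$, then $2-8\rho=4\tau-1$, and Plancherel's theorem gives
\[
a=\frac1{2\pi^2}\int_0^\infty r^{4\tau-1}e^{-2r^{4\tau}}\,dr=\frac1{16\pi^2\tau}.
\]
It remains to insert this value in \eqref{sharp}.
\end{proof}

\end{document}
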